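\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\Pq}{\mathbf{P}_q}

\title{A short proof of the convergence rates of robust P-spline estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalogridis and Van Aelst showed that P-spline estimators based on general, possibly non-smooth and non-convex, loss functions converge as fast as least-squares P-splines. A short, self-contained proof of this theorem is given. The objective function is minimized over a neighbourhood of the regression function whose radius is fixed, and the mean-squared error is bounded by an elementary contraction inequality and the completion of a square. No entropy bounds, chaining, eigenvalue estimates or linearization of the objective function are needed. One assumption on the loss function is removed, the conditions on the number of knots are weakened, and the result for a preliminary scale estimator follows by a deterministic argument. It is also determined when the rates remain valid if the boundary knots are repeated.
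\end{abstract}

\section{Introduction}
\label{sec:1}

Suppose that responses $Y_1,\ldots,Y_n$ are recorded at fixed points $x_1,\ldots,x_n\in[0,1]$ and that
\begin{equation*}
Y_i=f_0(x_i)+\epsilon_i,\quad (i=1,\ldots,n),
\end{equation*}
for an unknown smooth function $f_0$ and independent, identically distributed errors $\epsilon_i$, which need not have any moments. The P-spline estimator of \citet{EM} fits a spline with $K$ equidistant interior knots to these data and penalizes differences of its B-spline coefficients.

For the square loss, penalized splines have a closed form, and their asymptotic properties were obtained by \citet{LR}, \citet{CKO} and \citet{Xiao}, among others. \citet{KVA} proved that the least-squares rate for P-splines extends to a large class of loss functions, which contains the quantile, Huber, Hampel and Tukey losses. Their proof linearizes the objective function on a shrinking ball. The linear term is bounded with the eigenvalue estimates of \citet{Xiao}. The remainder is shown to be negligible by computing bracketing entropies and applying a chaining inequality from \citet{vdG}. A second entropy calculation deals with estimated scale.

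Later work has supplied simpler tools for related estimators. For splines with a derivative penalty, \citet[Proposition 1]{KCVA} bounded the supremum norm by a penalty-weighted norm. \citet{K25} used reproducing kernels to study such splines for functional data, while retaining the linearization and a similar restriction on $K$. The closest method to ours is that of \citet{K26}, for M-estimation in a reproducing kernel Hilbert space. He expresses the variance through the constant in a supremum-norm inequality, linearizes around a population version of the estimator, and treats the remainder by symmetrization and contraction. His rates concern convex losses, random designs and a squared-norm penalty on a fixed space, so they do not include the P-spline theorem.

The proof in this paper also uses a supremum-norm inequality and contraction, but it needs neither a linearization nor a shrinking ball. We minimize the objective function over all splines within a \emph{fixed} uniform distance of $f_0$. On this set the expected objective function grows quadratically. Part of this quadratic term is kept inside the supremum of the random fluctuations, as in the offset Rademacher complexities of \citet{RS} and \citet{LRS}. Contraction then leaves a linear function minus a quadratic one, whose maximum is explicit. This yields a bound on the mean-squared error, and Markov's inequality shows that the constraint is inactive with high probability. The individual devices are known, and our contribution is their combination into a short proof. Apart from textbook properties of B-splines and the measurability of minimizers, everything that is used is proved here, including the contraction inequality.

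Section~\ref{sec:2} defines the estimators and derives the one property of the difference penalty that we need. Section~\ref{sec:3} states the results and compares their hypotheses with the original ones, and Section~\ref{sec:4} concludes. The remaining proofs are in the appendix.

\section{The family of M-type P-spline estimators}
\label{sec:2}

\subsection{B-splines}

Fix integers $1\le q\le p$. Put $h=1/(K+1)$ and $t_k=(k-p)h$ for $k\in\mathbb{Z}$, and let $B_k$ be the B-spline of order $p$ with knots $t_k,\ldots,t_{k+p}$. The restrictions of $B_1,\ldots,B_{K+p}$ to $[0,1]$ form a basis of the space $S_K^p$ of splines of order $p$ with interior knots $h,2h,\ldots,Kh$. For $p=1$ we take these step functions to be right-continuous on $[0,1)$ and left-continuous at $1$. We use the following facts \citep[Chapter IX]{DB}.
\begin{itemize}
\item[(a)] Each $B_k$ is nonnegative and vanishes outside $[t_k,t_{k+p}]$, and $\sum_{k=1}^{K+p}B_k=1$ on $[0,1]$.
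\item[(b)] On a knot interval $(t_l,t_{l+1})$, the $p$ \emph{active} B-splines $B_{l-p+1},\ldots,B_l$ form a basis of the polynomials of degree less than $p$. Each such polynomial has an expansion $\sum_{k\in\mathbb{Z}}\pi_kB_k$ on the whole line.
\item[(c)] $B_k(x)=B(x/h-k)$ for a function $B$ that depends only on $p$.
\end{itemize}
The knots thus continue equidistantly beyond $[0,1]$, as in \citet{EM}. Repeated boundary knots are treated in Section~\ref{sec:3.3}.

\subsection{P-spline estimators with general loss function}

Write $\Delta\beta_k=\beta_k-\beta_{k-1}$, let $\Pq\bb=(\Delta^q\beta_k)_{k=q+1}^{K+p}$, and denote the Euclidean norm by $\|\cdot\|_E$. Given a loss function $\rho$ and a penalty parameter $\lambda\ge0$, an M-type P-spline estimator is a local minimizer over $f=\sum_k\beta_kB_k\in S_K^p$ of
\begin{equation}
\label{eq:L}
L_n(f)=\frac1n\sum_{i=1}^n\rho\bigl(Y_i-f(x_i)\bigr)+\lambda\|\Pq\bb\|_E^2 .
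\end{equation}
If a preliminary scale estimate $\widehat\sigma>0$ is used, then $\rho$ is replaced by $\rho_{\widehat\sigma}(x)=\rho(x/\widehat\sigma)$, and we call the resulting objective function $L_{n,\widehat\sigma}$.

\subsection{The P-spline penalty}

A vector with a small penalty cannot have an isolated large entry. To quantify this, we use the classical device of averaging finite differences over their step length.

Take $\bg\in\mathbb{R}^{K+p}$, a real number $m\in[1,K]$ and an index $k$. Reversing the order of the entries changes neither $\|\bg\|_E$ nor $\|\Pq\bg\|_E$, so we may assume that $k\le(K+p+1)/2$. Then $k+qr\le K+p$ for every integer $r$ with $0\le r\le m/(2q)$. If $r\ge1$ and $T$ is the forward shift, we have
\begin{equation*}
\sum_{l=0}^q(-1)^{q-l}\binom ql\gamma_{k+lr}=(T^r-1)^q\gamma_k=(1+T+\cdots+T^{r-1})^q\Delta^q\gamma_{k+q}.
\end{equation*}
The coefficients of $(1+T+\cdots+T^{r-1})^q$ lie in $[0,r^{q-1}]$ and add up to $r^q$, so their squares add up to at most $r^{2q-1}$. The Schwarz inequality therefore gives
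\begin{equation*}
|\gamma_k|\le\sum_{l=1}^q\binom ql|\gamma_{k+lr}|+m^{q-1/2}\|\Pq\bg\|_E ,
\end{equation*}
and this is trivially true for $r=0$ as well. There are more than $m/(2q)$ values of $r$, and for fixed $l\ge1$ the indices $k+lr$ are distinct. By the Schwarz inequality again, the average of $|\gamma_{k+lr}|$ over $r$ is at most $(2q/m)^{1/2}\|\bg\|_E$. Averaging the last display over $r$ proves the following discrete Sobolev inequality.

\begin{prop}
\label{prop:1}
For all $\bg\in\mathbb{R}^{K+p}$ and $m\in[1,K]$,
\begin{equation*}
\max_k|\gamma_k|\le 2^q(2q/m)^{1/2}\|\bg\|_E+m^{q-1/2}\|\Pq\bg\|_E .
\end{equation*}
\end{prop}

This is the counterpart for difference penalties of the inequalities in \citet[Chapter 13]{EL} and \citet[Proposition 1]{KCVA}. It will control both the variance of the estimator and its uniform distance from $f_0$.

\section{Asymptotic properties}
\label{sec:3}

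\subsection{M-type P-splines with scale known or redundant}

We number the assumptions as in \citet{KVA}. Their assumption A.5, that $\E|\psi(\epsilon_1+t)-\psi(\epsilon_1)|^2=O(|t|)$ as $t\to0$ for $\psi=\rho'$, is not needed.
\begin{itemize}
\item[A.1] The empirical distribution function $Q_n$ of the $x_i$ satisfies $\sup_x|Q_n(x)-Q(x)|=o(K^{-1})$, where $Q$ has a density on $[0,1]$ that lies between two positive constants.
\item[A.2] $K\to\infty$ and $K=o(n)$.
\item[A.3] $\rho(x)=\int_0^x\psi(t)\,dt$ for a locally integrable Borel function $\psi$.
\item[A.4] For some $\kappa>0$ and $M_1<\infty$, we have $|\psi(x+y)-\psi(x)|\le M_1$ whenever $x\in\mathbb{R}$ and $|y|<\kappa$.
\item[A.6] $\E|\psi(\epsilon_1)|^2<\infty$, $\E\psi(\epsilon_1)=0$, and $\E\psi(\epsilon_1+t)=\xi t+o(t)$ as $t\to0$, where $\xi>0$.
\end{itemize}
Both $K$ and $\lambda$ depend on $n$. Put $\lambda_K=\lambda K^{1-2q}$ and
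\begin{equation*}
d=\min\{K,\lambda_K^{-1/(2q)}\},\qquad s=\min\{\lambda_K^2K^{2q},\lambda_K\},\qquad C_n=\frac dn+s+K^{-2j},
\end{equation*}
where $d=K$ if $\lambda=0$, and $j$ is the order of smoothness of $f_0$. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $\mathcal{L}_2$-norm and the supremum norm on $[0,1]$.

\begin{theorem}
\label{thm:1}
Let $f_0\in\mathcal{C}^j([0,1])$ with $q\le j\le p$. Assume A.1--A.4 and A.6, and let $\lambda_K\to0$ and $d^2/n\to0$. Then there are random splines $\widehat f_n$ that are local minimizers of \eqref{eq:L} with probability tending to one and satisfy $\E\|\widehat f_n-f_0\|_2^2=O(C_n)$. In particular,
\begin{equation}
\label{eq:rate}
\|\widehat f_n-f_0\|_2^2=O_P\Bigl(n^{-1}\min\{K,\lambda_K^{-1/(2q)}\}+\min\{\lambda_K^2K^{2q},\lambda_K\}+K^{-2j}\Bigr).
\end{equation}
\end{theorem}

The rate \eqref{eq:rate} is the conclusion of Theorem 1 of \citet{KVA}, whose local minimizers likewise exist with probability tending to one. Besides A.1--A.6, that theorem assumes
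\begin{equation}
\label{eq:old}
\lambda\to0,\qquad Kd/n\to0,\qquad Ks\to0,\qquad n^{\delta-1}K^3/d\to0\ \text{ for some }\delta>0,
\end{equation}
with $K^2$ in place of $K^3/d$ if $\psi$ is Lipschitz. Since $\lambda_K\le\lambda$ and $d\le K$, the first two of these conditions already imply ours. Both versions of the original theorem are therefore covered.

The weaker conditions matter when there are many knots. Either version of \eqref{eq:old} forces $K=o(n^{1/2})$. For $x_i=i/n$ and $\lambda_K\asymp n^{-2q/(2q+1)}$, Theorem~\ref{thm:1} gives the rate $n^{-2q/(2q+1)}$ for every $K\ge n^{1/(2q+1)}$ with $K=o(n)$.

\subsection{M-type P-splines with preliminary scale}

For estimated scale we suppose that $\rho$ satisfies A.3 and that the following hold for some $\sigma\in(0,\infty)$.
\begin{itemize}
\item[B.3$'$] There is an $M<\infty$ with $|\psi(tx)-\psi(x)|\le M|t-1|$ for all $x\in\mathbb{R}$ and $t\in[1/2,2]$.
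\item[B.4$'$] $\widehat\sigma-\sigma=O_P(C_n^{1/2})$.
\item[B.5$'$] The derivative $\psi(x/\sigma)/\sigma$ of $\rho_\sigma$ satisfies A.4 and A.6.
\end{itemize}

\begin{theorem}
\label{thm:2}
Let $f_0\in\mathcal{C}^j([0,1])$ with $q\le j\le p$. Assume A.1--A.3 and B.3$'$--B.5$'$, and let $\lambda_K\to0$ and $d^2/n\to0$. Then there are random splines $\widehat f_n$ that are local minimizers of $L_{n,\widehat\sigma}$ with probability tending to one and satisfy \eqref{eq:rate}.
\end{theorem}

This contains Theorem 2 of \citet{KVA}. Their B.3 includes B.3$'$ and requires $\psi$ to be Lipschitz, which gives A.4. Their B.4 is root-$n$ consistency of $\widehat\sigma$, which gives B.4$'$ because $C_n\ge1/n$ for large $n$. Their B.5, taken at the single scale $\sigma$, gives A.6 for $\rho_\sigma$.

\subsection{M-type P-splines with repeated boundary knots}
\label{sec:3.3}

Replacing each $t_k$ by the nearest point of $[0,1]$ produces another B-spline basis of $S_K^p$, and hence another penalty. \citet{KVA} describe these repeated knots in their Section 2.1. However, their proof rests on the differentiation formula in their Section 2.3, which requires the equidistant extension used above. Plain differences are known to be ill suited to non-uniform knots \citep[see, e.g.,][]{LC}. The next result settles what happens under the repeated-knot reading of their theorem. It plays no part in the proofs of Theorems~\ref{thm:1} and~\ref{thm:2}.

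\begin{prop}
\label{prop:2}
Let the boundary knots be repeated. If $q=1$ or $p\le2$, then Theorems~\ref{thm:1} and~\ref{thm:2} remain valid. If $2\le q\le p$ and $p\ge3$, then there is a least-squares example that satisfies A.1--A.6 and \eqref{eq:old} and in which no sequence of local minimizers satisfies \eqref{eq:rate}.
\end{prop}

\section{Concluding remarks}
\label{sec:4}

To obtain a rate of convergence, the nonlinear part of the empirical process need not be negligible. It is enough that it has the same order as the linear part, and then there is no reason to separate the two. This is why A.5 and the last condition in \eqref{eq:old} can be dropped. The finer analysis of \citet{KVA} remains relevant when an asymptotic linearization is itself of interest. As in their work, the local minimizer is singled out by its proximity to $f_0$. For convex $\rho$ it is a global minimizer, but for non-convex $\rho$ neither proof shows that a particular algorithm finds it.

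\section*{Appendix: Proofs of the theoretical results}

All statements below are for sufficiently large $n$, so that in particular $1\le d\le K$ and $s\le1$. We write $u\lesssim v$ for $u\le c_0v$, where the constant $c_0$ may change from line to line but depends neither on $n$ nor on the spline, point or index under consideration. The coefficient vector of $g\in S_K^p$ is always called $\bg$, and
\begin{equation*}
\|g\|_n^2=\frac1n\sum_{i=1}^ng(x_i)^2,\qquad \|g\|_\lambda^2=\|g\|_n^2+\lambda\|\Pq\bg\|_E^2 .
\end{equation*}

The three lemmas are versions of known results. Inequality \eqref{eq:norms} is the usual Gram matrix bound \citep{ZSW}. Lemma~\ref{lem:2} uses a quasi-interpolant \citep{DBF,LS}. Lemma~\ref{lem:3} merges symmetrization with the one-sided form of the contraction principle of \citet[Theorem 4.12]{LT}, and its proof is the familiar one-coordinate argument \citep[see also][]{MZ}.

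\begin{lemma}
\label{lem:1}
Assume A.1, A.2 and $\lambda_K\to0$. Then, for all $g\in S_K^p$,
\begin{align}
\|g\|_2^2+K^{-1}\|\bg\|_E^2&\lesssim\|g\|_n^2, \label{eq:norms}\\
\|g\|_\infty^2&\lesssim d\,\|g\|_\lambda^2. \label{eq:sup}
\end{align}
\end{lemma}

\begin{proof}
For an open knot interval $I\subset[0,1]$, let $e_I$ be the sum of the squares of the $p$ coefficients active on $I$. Rescale $I$ to $(0,1)$. By (b), (c) and the equivalence of norms on the polynomials of degree less than $p$,
\begin{equation}
\label{eq:cell}
he_I\lesssim\int_Ig^2\,dx\lesssim he_I,\qquad \sup_Ig^2+\int_I|(g^2)'|\,dx\lesssim e_I .
\end{equation}
Integration by parts now gives $|\int_Ig^2\,d(Q_n-Q)|\lesssim e_I\sup_x|Q_n(x)-Q(x)|=o(h)e_I$, uniformly in $I$ and $g$, whereas $\int_Ig^2\,dQ\gtrsim he_I$. Hence $\int_Ig^2\,dx+he_I\lesssim\int_Ig^2\,dQ_n$, and summing over $I$ proves \eqref{eq:norms}.

By (a), $\|g\|_\infty\le\max_k|\gamma_k|$. If $d=K$, then \eqref{eq:sup} follows from \eqref{eq:norms}. Otherwise $m=K/d$ satisfies $m^{2q-1}=\lambda d$, so Proposition~\ref{prop:1} and \eqref{eq:norms} give
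\begin{equation*}
\|g\|_\infty^2\lesssim d\bigl(K^{-1}\|\bg\|_E^2+\lambda\|\Pq\bg\|_E^2\bigr)\lesssim d\,\|g\|_\lambda^2. \qedhere
\end{equation*}
\end{proof}

\begin{lemma}
\label{lem:2}
If $f_0\in\mathcal{C}^j([0,1])$ with $q\le j\le p$, then some $f^\star=\sum_k\beta_k^\star B_k\in S_K^p$ satisfies
\begin{equation*}
\|f^\star-f_0\|_\infty\lesssim K^{-j},\qquad \|\Pq\bb^\star\|_E^2\lesssim K^{1-2q}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $u_l=l/(p+1)$ for $l=1,\ldots,p$. A polynomial $\pi=\sum_k\pi_kB_k$ of degree less than $p$ is determined by its values at the $p$ points $t_k+u_lh$ of $(t_k,t_{k+1})$. By (b) and (c), therefore, $\pi_k=\sum_la_l\pi(t_k+u_lh)$ with weights $a_l$ that depend only on $p$. Extend $f_0$ to a $\mathcal{C}^j$ function on $\mathbb{R}$ by its Taylor polynomials at $0$ and $1$, and define
\begin{equation*}
\beta_k^\star=\sum_{l=1}^pa_lf_0(t_k+u_lh).
\end{equation*}
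Then $\Delta^q\beta_k^\star$ is a fixed linear combination of $q$th differences of $f_0$ with step $h$. Thus $|\Delta^q\beta_k^\star|\lesssim h^q$, which gives the second bound.

For the first, fix $x\in[0,1]$ and let $\pi$ be the Taylor polynomial of $f_0$ at $x$ of degree $j-1$. If $B_k(x)\ne0$, then the points $t_k+u_lh$ are within $ph$ of $x$, so that $|\beta_k^\star-\pi_k|\lesssim h^j$. By (a), $|f^\star(x)-f_0(x)|=|\sum_k(\beta_k^\star-\pi_k)B_k(x)|\lesssim h^j$.
\end{proof}

\begin{lemma}
\label{lem:3}
Let $\mathcal{G}\subset S_K^p$ be compact and nonempty, and let $a:\mathcal{G}\to\mathbb{R}$ be continuous. Let $A_i\ge0$ and $Z_i(g)$, $g\in\mathcal{G}$, be integrable functions of $\epsilon_i$ such that
\begin{equation*}
|Z_i(g)-Z_i(\tilde g)|\le A_i|g(x_i)-\tilde g(x_i)|\quad\text{for all } g,\tilde g\in\mathcal{G}.
\end{equation*}
If $\zeta_1,\ldots,\zeta_n$ are independent uniform random signs, independent of the errors, then
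\begin{equation*}
\E\sup_{g\in\mathcal{G}}\Bigl[a(g)+\sum_{i=1}^n\{\E Z_i(g)-Z_i(g)\}\Bigr]\le\E\sup_{g\in\mathcal{G}}\Bigl[a(g)+2\sum_{i=1}^n\zeta_iA_ig(x_i)\Bigr].
\end{equation*}
\end{lemma}

\begin{proof}
Consider first a single summand. We have $a+\E Z_i-Z_i=\frac12\E(a+2Z_i)+\frac12(a-2Z_i)$, and a supremum of expectations is at most the expected supremum. Hence
\begin{align*}
\E\sup_g\bigl[a(g)+\E Z_i(g)-Z_i(g)\bigr]
&\le\tfrac12\E\sup_{g,\tilde g}\bigl[a(g)+a(\tilde g)+2Z_i(g)-2Z_i(\tilde g)\bigr]\\
&\le\tfrac12\E\sup_{g,\tilde g}\bigl[a(g)+a(\tilde g)+2A_i|g(x_i)-\tilde g(x_i)|\bigr]\\
&=\E\sup_g\bigl[a(g)+2\zeta_iA_ig(x_i)\bigr].
\end{align*}
For the equality, the absolute value can be removed by the symmetry between $g$ and $\tilde g$, after which the supremum splits into one term for each value of $\zeta_i$. In general, replace the summands one at a time. At step $i$, condition on $(\epsilon_l,\zeta_l)_{l\ne i}$ and absorb all other summands into $a$.
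\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Put $A_i=|\psi(\epsilon_i)|+M_1$. By A.4 and A.6, $|\psi(\epsilon_i+t)|\le A_i$ for $|t|<\kappa$, and $\E A_i^2<\infty$. Fubini's theorem and A.6 give
\begin{equation*}
\mu(u):=\E\{\rho(\epsilon_1+u)-\rho(\epsilon_1)\}=\int_0^u\E\psi(\epsilon_1+t)\,dt=\tfrac12\xi u^2+o(u^2)
\end{equation*}
as $u\to0$. Fix $\eta\in(0,\kappa)$ such that $\xi u^2/4\le\mu(u)\le\xi u^2$ for $|u|\le\eta$. The set
\begin{equation*}
\mathcal{F}=\{f\in S_K^p:\|f-f_0\|_\infty\le\eta\}
\end{equation*}
is compact and contains the spline $f^\star$ of Lemma~\ref{lem:2}. Let $\widehat f_n$ minimize $L_n$ over $\mathcal{F}$. It can be chosen measurably, because $L_n$ is continuous in $f$ and measurable in the data \citep[Theorem 14.37]{RW}. With $\mathcal{G}=\mathcal{F}-f^\star$ and $b=\min\{\xi/8,1\}/3$, define
\begin{equation*}
D_n(g)=L_n(f^\star+g)-L_n(f^\star),\qquad W_n=\sup_{g\in\mathcal{G}}\bigl[b\|g\|_\lambda^2-D_n(g)\bigr]\ge0 .
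\end{equation*}
We will show that
\begin{equation}
\label{eq:key}
\E W_n\lesssim C_n .
\end{equation}

This bound implies the theorem. Indeed, $D_n(\widehat f_n-f^\star)\le0$, so $b\|\widehat f_n-f^\star\|_\lambda^2\le W_n$. Lemmas~\ref{lem:1} and~\ref{lem:2} then give
\begin{equation}
\label{eq:end}
\E\|\widehat f_n-f_0\|_2^2\lesssim C_n,\qquad \E\|\widehat f_n-f_0\|_\infty^2\lesssim dC_n\le\frac{d^2}{n}+2d^{1-2q}\to0,
\end{equation}
since $s$ and $K^{-2j}$ are at most $d^{-2q}$ and $d\to\infty$. By Markov's inequality, $\|\widehat f_n-f_0\|_\infty<\eta$ with probability tending to one. On this event $\widehat f_n$ is an interior point of $\mathcal{F}$, and hence a local minimizer of $L_n$ on $S_K^p$.

To prove \eqref{eq:key}, put $R_i=f_0(x_i)-f^\star(x_i)$ and $Z_i(g)=\rho(\epsilon_i+R_i-g(x_i))-\rho(\epsilon_i+R_i)$, so that
\begin{equation*}
D_n(g)=\frac1n\sum_{i=1}^nZ_i(g)+\lambda\|\Pq\bg\|_E^2+2\lambda(\Pq\bb^\star)^\top\Pq\bg .
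\end{equation*}
We first bound the mean of $D_n(g)$ from below. For $g\in\mathcal{G}$, both $R_i$ and $R_i-g(x_i)$ lie in $[-\eta,\eta]$. Using $(u-v)^2\ge v^2/2-u^2$, we get
\begin{equation*}
\E Z_i(g)=\mu(R_i-g(x_i))-\mu(R_i)\ge\tfrac18\xi g(x_i)^2-\tfrac54\xi R_i^2 .
\end{equation*}
Next, $\lambda\|\Pq\bg\|_E^2\le\|g\|_\lambda^2$ by definition, and $\|\Pq\bg\|_E^2\le4^q\|\bg\|_E^2\lesssim K\|g\|_\lambda^2$ by \eqref{eq:norms}. The Schwarz inequality and Lemma~\ref{lem:2} therefore yield
\begin{equation}
\label{eq:cross}
\bigl|\lambda(\Pq\bb^\star)^\top\Pq\bg\bigr|^2\lesssim K^{1-2q}\min\{\lambda,\lambda^2K\}\|g\|_\lambda^2=s\|g\|_\lambda^2 .
\end{equation}
Consequently, for all $g\in\mathcal{G}$,
\begin{equation}
\label{eq:mean}
\E D_n(g)\ge3b\|g\|_\lambda^2-c_0K^{-2j}-c_0s^{1/2}\|g\|_\lambda\ge2b\|g\|_\lambda^2-c_0C_n .
\end{equation}

It remains to bound the fluctuation around the mean. By \eqref{eq:norms}, $\|\cdot\|_\lambda$ is the norm of an inner product $\langle\cdot,\cdot\rangle_\lambda$ on $S_K^p$. Let $v_i\in S_K^p$ represent evaluation at $x_i$, so that $g(x_i)=\langle v_i,g\rangle_\lambda$ for all $g$. Then $\|v_i\|_\lambda^2\lesssim d$ by \eqref{eq:sup}. Put $v=n^{-1}\sum_i\zeta_iA_iv_i$. Since $u\mapsto\rho(\epsilon_i+u)$ is Lipschitz on $[-\eta,\eta]$ with constant $A_i$, Lemma~\ref{lem:3} applies to $Z_i/n$ and $A_i/n$, with $a(g)=-b\|g\|_\lambda^2$. Using \eqref{eq:mean}, then Lemma~\ref{lem:3}, and finally completing the square, we obtain
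\begin{align*}
\E W_n-c_0C_n&\le\E\sup_{g\in\mathcal{G}}\Bigl[\frac1n\sum_{i=1}^n\{\E Z_i(g)-Z_i(g)\}-b\|g\|_\lambda^2\Bigr]\\
&\le\E\sup_{g\in\mathcal{G}}\bigl[2\langle v,g\rangle_\lambda-b\|g\|_\lambda^2\bigr]\\
&\le\frac{\E\|v\|_\lambda^2}{b}=\frac{\E A_1^2}{bn^2}\sum_{i=1}^n\|v_i\|_\lambda^2\lesssim\frac dn .
\end{align*}
This proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
After replacing $\rho$ by $\rho_\sigma$ and $\widehat\sigma$ by $\widehat\sigma/\sigma$, we may assume that $\sigma=1$. The preceding proof then applies to $L_n$, and we keep its notation. This time let $\widehat f_n$ minimize $L_{n,\widehat\sigma}$ over $\mathcal{F}$, and put $g=\widehat f_n-f^\star$ and $\theta=|\widehat\sigma-1|$. We work on the event $\theta\le b/2$, whose probability tends to one. For every $f\in S_K^p$,
\begin{equation*}
L_n(f)=\widehat\sigma L_{n,\widehat\sigma}(f)+\frac1n\sum_{i=1}^n\chi\bigl(Y_i-f(x_i)\bigr)+(1-\widehat\sigma)\lambda\|\Pq\bb\|_E^2,
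\end{equation*}
where $\chi(x)=\rho(x)-\widehat\sigma\rho(x/\widehat\sigma)$. By B.3$'$, the derivative $\psi(x)-\psi(x/\widehat\sigma)$ of $\chi$ is at most $2M\theta$ in absolute value. Since $L_{n,\widehat\sigma}(\widehat f_n)\le L_{n,\widehat\sigma}(f^\star)$, the definition of $W_n$ and \eqref{eq:cross} give
\begin{equation*}
b\|g\|_\lambda^2-W_n\le D_n(g)\le2M\theta\|g\|_n+\theta\bigl(\|g\|_\lambda^2+c_0s^{1/2}\|g\|_\lambda\bigr)\le\tfrac12b\|g\|_\lambda^2+c_0\theta\|g\|_\lambda .
\end{equation*}
Hence $\|g\|_\lambda^2\lesssim W_n+\theta^2=O_P(C_n)$, by \eqref{eq:key} and B.4$'$. As in \eqref{eq:end}, it follows that $\|\widehat f_n-f_0\|_2^2=O_P(C_n)$ and $\|\widehat f_n-f_0\|_\infty^2=O_P(dC_n)=o_P(1)$. Thus $\widehat f_n$ is interior to $\mathcal{F}$, and so a local minimizer, with probability tending to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
For $p\le2$ the two bases coincide on $[0,1]$, so let $p\ge3$. Property (a) and the first part of (b) still hold on $[0,1]$. After a knot interval is rescaled to $(0,1)$, its active B-splines form one of finitely many bases, which do not depend on $K$. Hence \eqref{eq:cell} and Lemma~\ref{lem:1} remain valid.

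Let $q=1$. Only the second bound of Lemma~\ref{lem:2} needs checking. Keep the same function $f^\star$ and let $\bb^\star$ now be its coefficient vector in the new basis. If $x$ lies in the knot interval $I$, then the spline $f^\star-f_0(x)$ is $O(h)$ uniformly on $I$, and by (a) its coefficients are $\beta_k^\star-f_0(x)$. By \eqref{eq:cell}, those that are active on $I$ are $O(h)$. Any two consecutive B-splines are active on a common interval, so $|\Delta\beta_k^\star|\lesssim h$, as required.

Now let $q\ge2$. Take $\rho(x)=x^2$, standard Gaussian errors, $x_i=i/n$, $f_0(x)=x$, $j=p$, $K=\lfloor n^{1/5}\rfloor$ and $\lambda=1/K$. Then $d=K$ and $s=K^{-2q}$, so A.1--A.6 and \eqref{eq:old} hold and $C_n\asymp K^{-4}$. The coefficients of $f_0$ are the knot averages $\beta_k^0=(t_{k+1}+\cdots+t_{k+p-1})/(p-1)$ \citep[Chapter IX]{DB}. Therefore
\begin{equation*}
\Delta^2\beta_k^0=\frac{h}{p-1}\quad(3\le k\le p),\qquad \Delta^2\beta_k^0=0\quad(p<k\le K+2).
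\end{equation*}
Put $k_0=p+q-2\ge q+1$. Then $|\Delta^q\beta^0_{k_0}|=h/(p-1)$, and $\Delta^q\beta_k^0=0$ for $k_0<k\le k_0+q$. It follows that entry $k_0$ of $\Pq^\top\Pq\bb^0$ has absolute value $h/(p-1)$, whence $\|\lambda\Pq^\top\Pq\bb^0\|_E\gtrsim K^{-2}$.

Let $\mathbf{B}(x)$ be the vector of B-splines at $x$ and let $\mathbf{H}=n^{-1}\sum_i\mathbf{B}(x_i)\mathbf{B}(x_i)^\top$. Every local minimizer solves the normal equations
\begin{equation*}
(\mathbf{H}+\lambda\Pq^\top\Pq)(\widehat{\bb}-\bb^0)=\frac1n\sum_{i=1}^n\epsilon_i\mathbf{B}(x_i)-\lambda\Pq^\top\Pq\bb^0 .
\end{equation*}
By (a), the first vector on the right has expected squared norm at most $1/n\le K^{-5}$. Also by (a), the symmetric matrix $\mathbf{H}$ has nonnegative entries and row sums $\int B_k\,dQ_n\lesssim K^{-1}$, so the matrix on the left has spectral norm $O(K^{-1})$. Hence $\|\widehat{\bb}-\bb^0\|_E\gtrsim K^{-1}$ with probability tending to one. On this event \eqref{eq:cell} gives $\|\widehat f_n-f_0\|_2^2\gtrsim K^{-3}$, so \eqref{eq:rate} fails.
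\end{proof}

\end{document}
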